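\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{corollary}[definition]{Corollary}
\newtheorem{remark}[definition]{Remark}

\newcommand{\xvec}{{\bf x}}
\newcommand{\yvec}{{\bf y}}
\newcommand{\Maj}{\mathit{Maj}}
\newcommand{\dev}{\operatorname{dev}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Ot}{\widetilde{O}}

\begin{document}

\title{On Representing a Random Forest by Sublinearly Many Trees
of Subexponential Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the trees of a random forest must become when their
number is reduced and the classifier has to stay exactly the same.
Here a forest is a majority vote of decision trees over Boolean variables.
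Our main result is that the majority function of $n$ variables equals,
on every input, the majority vote of $\Ot(n^{10/11})$ decision trees
of depth $\Ot(n^{10/11})$.
More generally, for odd $T<n$ it suffices to use $T$ trees of depth
$\Ot(n^{10/7}/T^{4/7})$.
Consequently, every bag of $n$ trees of size $s$ is equivalent to a bag
of $\Ot(n^{10/11})$ trees of size $s^{\Ot(n^{10/11})}$.
Earlier constructions had size exponential in $n$ as soon as a constant
fraction of the trees was removed.
We also show that removing just two trees from a general bag can force
$s^{\Omega(\sqrt{n/\log n})}$ nodes, which answers a question of
Akutsu, Melkman and Takasu in the negative.
\end{abstract}

\section{Introduction}

A random forest \cite{breiman01} classifies a sample by letting a bag of
decision trees vote on it.
The same classifier can be written with many small trees or with a few
large ones, and it is natural to ask what each removed tree costs in nodes.
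The extreme case is well understood.
Vidal and Schiffer \cite{vidal20} and Komusiewicz et al.\
\cite{komusiewicz23} studied the conversion of a forest into a single tree,
where the size grows exponentially with the number of trees in the
worst case.

The basic test case for the intermediate range is the majority function
$\Maj_n$ of $n$ variables, which is the vote of $n$ trees with one query each.
Kumano and Akutsu proved that a bag of $T$ trees for $\Maj_n$ has
$\Omega((2^n/\sqrt{n})^{2/(T+1)})$ nodes \cite{kumano22}.
Akutsu, Melkman and Takasu represented $\Maj_n$ by $n-2c$ trees of size
$O(n^{c+1})$ for constant $c$ \cite{akutsu23}.
They also removed a constant number of trees from an arbitrary bag at
polynomial cost, provided that a small error is tolerated.
They posed two problems.
The first is to narrow the gap between the bounds for $\Maj_n$ when $n-T$
grows. For $T$ near $n/2$, their upper bound is exponential in $n$ and the
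lower bound is a constant.
The second is to decide whether a constant number of trees can always be
removed at polynomial cost with no error.

A closely related question has been studied in circuit complexity.
Kulikov and Podolskii asked for the smallest fan-in of a depth-two circuit
of majority gates that computes $\Maj_n$ \cite{kulikov19}.
They showed that fan-in about $n^{2/3}$ suffices for randomized circuits.
The known exact constructions, however, have fan-in $n-2$ \cite{amano18}
and $\frac23 n+4$ \cite{posobin17}.
Engels et al.\ proved a lower bound of $\Omega(n^{4/5})$ \cite{engels20},
and Hrube\v{s} et al.\ proved a lower bound of $n/2-o(n)$ for unweighted
threshold gates \cite{hrubes19}.
These results might suggest that an exact vote with, say, $n/2$ voters
requires some voter to read a constant fraction of the input.

We show that this is not so when the voters are decision trees.
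Let $D(n,T)$ be the smallest depth with which a bag of $T$ trees can
represent $\Maj_n$, where $T<n$ and both numbers are odd.
Our main result, Theorem~\ref{thm:main}, is
\[
D(n,T)=O\left(n\left(\frac{n^{3/4}\log^4 n}{T}\right)^{4/7}\right).
\]
Thus $\Ot(n^{3/4})$ trees of size $2^{o(n)}$ represent $\Maj_n$,
and about $n/2$ trees of size $2^{\Ot(n^{6/7})}$ do so as well.
The number of trees and their depth can simultaneously be $\Ot(n^{10/11})$.
To our knowledge, no construction of size $2^{o(n)}$ was previously known
even for $0.99n$ trees, and none of depth $o(n)$ even for $n-2$ trees.

In the other direction, we prove that
$D(n,T)=\Omega(n/\sqrt{T\log n})$ for every $T<n$, and that
$D(n,T)=\Omega(n)$ for $T=O(\sqrt n)$.
We also show that the worst-case cost of turning a bag of $n$ trees of
size $s\geq 15$ into a bag of $T$ trees is $s^{\Theta(D(n,T))}$ nodes.
This settles the second problem of \cite{akutsu23} negatively.
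As for the first problem, if $T/n$ tends to a constant in $(0,1)$, then
the number of nodes needed for $\Maj_n$ lies between
$2^{\Omega(\sqrt{n/\log n})}$ and $2^{\Ot(n^{6/7})}$.
The growth is therefore stretched exponential, although we do not
determine the exponent.

\section{Preliminaries}

We use the model of \cite{akutsu23}, and allow integer labels in
intermediate steps.

\begin{definition}
An \emph{integer tree} is a rooted binary tree in which every internal
node branches on one Boolean variable and every leaf is labeled by an
integer. Its value on an input is the label of the leaf reached.
It is a \emph{decision tree} if all labels are 0 or 1.
Its \emph{size} is its number of nodes, and its \emph{depth} is the
largest number of queries on a path from the root to a leaf.
\end{definition}

We assume without loss of generality that no path queries a variable twice.
Any integer-valued function of the values of $j$ trees of depth at most $d$
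is computed by a tree of depth at most $jd$, which evaluates them in turn.

\begin{definition}
A \emph{bag} consists of an odd number of decision trees.
It \emph{represents} the function that is 1 exactly when more than half of
its trees have value 1.
Two bags are \emph{equivalent} if they represent the same function.
\end{definition}

Throughout, $n=2m-1$. The \emph{weight} $|\xvec|$ of an input is its number
of 1's, and $\Maj_n(\xvec)=1$ if and only if $|\xvec|\geq m$.
Besides $D(n,T)$, we consider the smallest total number of nodes $S(n,T)$
in a bag of $T$ trees representing $\Maj_n$.
Clearly $D(n,T)\leq n$ and $S(n,T)\leq T\,2^{D(n,T)+1}$.
The function $D(n,T)$ is nonincreasing in $T$, because a constant 0 tree
and a constant 1 tree can be added to any bag.
The notation $\Ot$ hides factors polylogarithmic in $n$,
and $[\,\cdot\,]$ is the 0/1 value of a condition.

\begin{proposition}\label{prop:votes}
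Let $g_1,\ldots,g_u$ be integer trees of depth at most $d$ with
$|g_i|\leq R_i$. Suppose that $\sum_i g_i(\xvec)>0$ if and only if
$\Maj_n(\xvec)=1$.
Then $\Maj_n$ is represented by a bag of at most $1+2\sum_i R_i$ trees
of depth at most $d$.
\end{proposition}
\begin{proof}
After rounding down, we may assume that each $R_i$ is an integer.
Relabeling the leaves of $g_i$ gives the $2R_i$ decision trees
$[g_i\geq j]$, $-R_i<j\leq R_i$. Exactly $R_i+g_i(\xvec)$ of them have
value 1.
Take all these trees and one constant 0 tree.
More than half of them have value 1 if and only if $\sum_i g_i(\xvec)\geq 1$.
\end{proof}

\section{Trees for estimating the weight}
\label{sec:estimate}

This section provides the subroutine for the main construction.
It is a large family of shallow trees that estimate $|\xvec|$, such that on
every input only very few of them are inaccurate.

Such a family is known as a sampler \cite{goldreich97}.
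If each tree simply averages a fixed sample, then the worst-case number of
inaccurate trees grows quadratically with the inverse of the relative
error.
If the samples only have to cover most of the input, as in a disperser,
then the corresponding dependence is logarithmic \cite{radhakrishnan00}.
We use a second, adaptive round of queries to obtain accurate estimates
from the covering property.
Each tree draws up a short list of suspicious samples, and then reads a
sample that beats the whole list in a fixed tournament.

Let $d$ be sufficiently large, and let $q$ be an integer with
$2\leq q\leq d^{1/4}$.
We arrange $qd$ variables in $d$ rows of $q$ cells, and write $\Gamma$ for
the set of cells.
A \emph{sample} is a set with exactly one cell from each row.
A \emph{random sample} chooses these cells uniformly and independently.
Put
\[
N=d^2,\qquad k=\lceil 3q\ln d\rceil,\qquad
\beta=\lceil\sqrt d\,\rceil,\qquad \theta=4\sqrt{qd\beta}.
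\]
Since $q\leq d^{1/4}$ and $d$ is large, we have
\begin{equation}\label{eq:large}
N^k\leq e^{\beta},\qquad N4^{\beta}+1\leq e^{2\beta},\qquad \theta\leq d.
\end{equation}

We need three objects. The first is the family of samples for the first
round.

\begin{lemma}\label{lem:cover}
There are samples $A_1,\ldots,A_N$ such that, for any $k$ distinct indices
$h_1,\ldots,h_k$, fewer than $2k$ rows contain a cell outside
$A_{h_1}\cup\cdots\cup A_{h_k}$.
\end{lemma}
\begin{proof}
Take independent random samples.
For fixed indices, a row contains an uncovered cell with probability at
most $q(1-1/q)^k\leq qd^{-3}$, independently of the other rows.
The probability that the statement fails is therefore at most
$N^k d^{2k}(qd^{-3})^{2k}=(q/d)^{2k}<1$.
\end{proof}

Let $U$ be the disjoint union of sets $U_1,\ldots,U_N$, each of size
$4^\beta$. We call the elements of $U$ \emph{seeds}.
A \emph{tournament} on $U$ specifies, for each two distinct seeds, which
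one \emph{beats} the other.
The second object is a slight variant of a tournament of Erd\H{o}s
\cite{erdos63}.

\begin{lemma}\label{lem:tournament}
There is a tournament on $U$ such that, for every $h$ and every
$\Lambda\subseteq U$ with $|\Lambda|\leq\beta$, some seed in
$U_h\setminus\Lambda$ beats all seeds in $\Lambda$.
\end{lemma}
\begin{proof}
Decide each pair by an independent fair coin.
For fixed $h$ and $\Lambda$ there are at least $4^\beta-\beta$ candidates.
They succeed independently, each with probability at least $2^{-\beta}$,
so all fail with probability at most $\exp(-2^{\beta-1})$.
By (\ref{eq:large}) there are at most
$N(|U|+1)^\beta\leq Ne^{2\beta^2}$ choices of $h$ and $\Lambda$.
For large $d$, the product of these two bounds is less than 1.
\end{proof}

The third object assigns a sample $B_r$ to each seed $r$, for use in the
second round.
For $C\subseteq\Gamma$ define
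\[
\dev_r(C;\xvec)=\sum_{c\in C}x_c\,\bigl(q\,[c\in B_r]-1\bigr).
\]
This is additive over disjoint sets $C$, and $\dev_r(\Gamma;\xvec)$ is the
error made in estimating $|\xvec|$ by $q\sum_{c\in B_r}x_c$.

A \emph{piece} of $A_h$ is a set
$A_h\setminus(A_{h_1}\cup\cdots\cup A_{h_j})$ with $0\leq j<k$.
Each $A_h$ has at most $N^k$ pieces.
The \emph{list} of $h$ is
\[
\Lambda_h(\xvec)=\{r\in U \mid
|\dev_r(C;\xvec)|>\theta\mbox{ for some piece $C$ of $A_h$}\}.
\]
It depends only on the $d$ variables in $A_h$.

\begin{lemma}\label{lem:lists}
The samples $B_r$ can be chosen so that $|\Lambda_h(\xvec)|<\beta$ for all
$h$ and all $\xvec$.
\end{lemma}
\begin{proof}
Take independent random samples, and fix $h$ and the values of the
variables in $A_h$.
A piece $C$ of $A_h$ has at most one cell in each row.
Hence $\dev_r(C;\xvec)$ is a sum of at most $d$ independent terms, each of
mean 0, variance at most $q$, and absolute value at most $q$.
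Bernstein's inequality and $\theta\leq d$ give
\[
\Pr\bigl(|\dev_r(C;\xvec)|>\theta\bigr)\leq
2\exp\left(-\frac{\theta^2}{2qd+2q\theta/3}\right)\leq 2e^{-6\beta}.
\]
There are at most $e^\beta$ pieces, so $r\in\Lambda_h(\xvec)$ has
probability at most $e^{-4\beta}$.
These events are independent for different seeds, and therefore
\[
\Pr\bigl(|\Lambda_h(\xvec)|\geq\beta\bigr)\leq
\bigl(|U|e^{-4\beta}\bigr)^\beta\leq e^{-2\beta^2}\leq e^{-2d}.
\]
A union bound over the $N2^d<e^{2d}$ choices of $h$ and of the values in
$A_h$ completes the proof.
\end{proof}

We fix these three objects. They do not depend on the input.
For $1\leq h\leq N$, the integer tree $E_h$ works as follows.
\begin{enumerate}
\item Query the variables in $A_h$, which determines $\Lambda_h(\xvec)$.
\item Let $r_h$ be the first seed of $U_h\setminus\Lambda_h(\xvec)$, in a
fixed order, that beats all seeds in $\Lambda_h(\xvec)$.
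It exists by Lemmas~\ref{lem:tournament} and \ref{lem:lists}.
\item Query the remaining variables in $B_{r_h}$ and output
$q\sum_{c\in B_{r_h}}x_c$.
\end{enumerate}

\begin{theorem}\label{thm:estimate}
Let $d$ be sufficiently large and $2\leq q\leq d^{1/4}$.
The trees $E_1,\ldots,E_{d^2}$ have depth at most $2d$, and for every
$\xvec\in\{0,1\}^{qd}$ at most $8q\ln d$ indices $h$ satisfy
\[
\bigl|E_h(\xvec)-|\xvec|\bigr|>24\,q^{3/2}d^{3/4}\ln d .
\]
\end{theorem}
\begin{proof}
The depth bound is immediate.
Fix $\xvec$, and call a seed $r$ \emph{bad} if
$|\dev_r(\Gamma;\xvec)|>k\theta+2kq$.

We first show that a bad seed is missing from at most $k-1$ lists.
Suppose that $r$ is missing from the lists of distinct indices
$h_1,\ldots,h_k$.
Put $C_i=A_{h_i}\setminus(A_{h_1}\cup\cdots\cup A_{h_{i-1}})$, and let
$C_0$ be the set of remaining cells.
Then $C_0,C_1,\ldots,C_k$ partition $\Gamma$.
For $i\geq 1$ the set $C_i$ is a piece of $A_{h_i}$, so
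$|\dev_r(C_i;\xvec)|\leq\theta$.
By Lemma~\ref{lem:cover}, $C_0$ meets fewer than $2k$ rows, and each row
contributes at most $q$ in absolute value to $\dev_r(C_0;\xvec)$.
By additivity, $r$ is not bad.

Now let $Z$ be the set of indices $h$ for which $r_h$ is bad.
The seeds $r_h$ are distinct because the sets $U_h$ are disjoint.
Take two elements of $Z$, and name them $g$ and $h$ so that $r_g$ beats
$r_h$.
Since $r_h$ beats every seed in $\Lambda_h(\xvec)$, the bad seed $r_g$ is
missing from $\Lambda_h(\xvec)$.
For each $g$ this can happen for at most $k-1$ indices $h$. Hence
\[
\binom{|Z|}{2}\leq |Z|(k-1),
\]
which gives $|Z|\leq 2k-1\leq 8q\ln d$.

For $h\notin Z$ the error of $E_h$ is at most $k(\theta+2q)$.
The theorem follows because $k\leq 4q\ln d$ and
$\theta+2q\leq 6q^{1/2}d^{3/4}$ for large $d$.
\end{proof}

\section{Majority function by sublinearly many trees of sublinear depth}
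\label{sec:majority}

We now prove the main result.

\begin{theorem}\label{thm:main}
For odd $n$ and odd $T<n$, the function $\Maj_n$ is represented by a bag of
$T$ decision trees of depth
\[
O\bigl(n^{10/7}\,T^{-4/7}\log^{16/7}n\bigr).
\]
In particular, the number of trees and their depth can both be
$O(n^{10/11}\log^{16/11}n)$.
\end{theorem}

\subsection{Basic idea}

Let $\sigma=\sum_{i=1}^n(2x_i-1)$.
By Proposition~\ref{prop:votes}, we need a sum of shallow integer trees
that has the sign of $\sigma$ and whose ranges add up to much less than $n$.
Splitting $\sigma$ into block sums gives shallow trees, but their ranges
are too large.
The randomized circuits of \cite{kulikov19} clip each block sum to a short
interval, which is correct on most inputs only.

We first subtract estimates from the block sums, and add the estimates back
along a binary hierarchy of blocks.
If the estimates are accurate, the summands can be clipped to a total range
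$O(W)$, with $W$ much smaller than $n$, without changing the sign.
Each index $h$ of Theorem~\ref{thm:estimate} gives one such clipped sum.
On any input only a small number $Q$ of these sums are affected by
inaccurate estimates, so the average of $O(QW)$ of them always has the
correct sign.

The remaining difficulty is that this average has fractional coefficients.
Clearing the denominators would need too many trees, and rounding every
summand could change the sign when $\sigma=\pm1$.
We therefore rewrite the average as a telescoping sum in which, for inputs
near the threshold, only $O(Q)$ summands are nonzero.
Multiplying by $O(Q)$ then makes the rounding harmless, and
$O(QW\log n)$ trees suffice.

\subsection{Details of the construction}

Let $n$ be sufficiently large, and let $d$ be an integer with
$n^{5/6}\leq d<n$.
Let $K$ be the smallest power of two with $Kd\geq n$.
Then $2\leq K<2n/d\leq d^{1/4}$.

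A \emph{block} is an interval $\{(j-1)qd+1,\ldots,jqd\}$, where
$q\in\{1,2,4,\ldots,K\}$ and $1\leq j\leq K/q$.
It is \emph{elementary} if $q=1$ and \emph{compound} otherwise.
A compound block $I$ has two halves $I^0$ and $I^1$, which are again blocks.
The largest block is $X=\{1,\ldots,Kd\}$.
We put
\[
\sigma_I=\sum_{i\in I,\ i\leq n}(2x_i-1).
\]
Then $\sigma=\sigma_X$ is odd, and $\Maj_n(\xvec)=1$ if and only if
$\sigma>0$.

For each $h\leq d^2$ and each block $I$ we define an estimate $y_{h,I}$ of
$\sigma_I$, together with a tolerance $\tau_I$.
\begin{itemize}
\item If $I$ is elementary, then $y_{h,I}=\sigma_I$ and $\tau_I=0$.
\item If $I$ is compound and $|I|=qd$, we apply
Theorem~\ref{thm:estimate} to the variables of $I$, with $x_i=0$ for $i>n$.
We set
\[
y_{h,I}=2E_h-|I\cap\{1,\ldots,n\}|,\qquad
\tau_I=48\,q^{3/2}d^{3/4}\ln d .
\]
\end{itemize}
Each $y_{h,I}$ is computed by a tree of depth at most $2d$, and
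$\tau_{I^0}+\tau_{I^1}\leq\tau_I$ for every compound block.

The pair $(h,I)$ is \emph{faulty} on a given input if
$|y_{h,I}-\sigma_I|>\tau_I$.
There are $K/q$ blocks of length $qd$, and each of them belongs to at most
$8q\ln d$ faulty pairs. Elementary blocks belong to none.
Hence, on every input, the number of faulty pairs is at most
\[
Q=\lceil 8K\log_2K\,\ln d\rceil=O(K\log^2 n).
\]
The tolerances add up to
\[
W=\sum_I\tau_I=48Kd^{3/4}\ln d\sum_{q=2,4,\ldots,K}q^{1/2}
=O(K^{3/2}d^{3/4}\log n).
\]

Let ${\cal J}$ consist of the $K-1$ compound blocks and one extra symbol
$*$, and put $\tau_*=W$. Thus $\sum_{J\in{\cal J}}\tau_J=2W$.
For a vector $v$ indexed by blocks, define a vector $\partial v$ indexed by
${\cal J}$ by
\[
(\partial v)_I=v_{I^0}+v_{I^1}-v_I,\qquad (\partial v)_*=v_X .
\]
The map $\partial$ is linear.
When its entries are summed, every compound block occurs once with each
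sign, so
\begin{equation}\label{eq:boundary}
\sum_{J\in{\cal J}}(\partial v)_J=\sum_{I\ {\rm elementary}}v_I .
\end{equation}
For a vector $u$ indexed by blocks or by ${\cal J}$, let $\clip(u)$ be
obtained by replacing each entry $u_J$ by the nearest point of the interval
$[-2\tau_J,2\tau_J]$.
Writing $y_h=(y_{h,I})_I$, we define
\[
Y_h=\clip(\partial y_h),\qquad H_h=\sum_{J\in{\cal J}}Y_{h,J},
\qquad \mu=\min(|\sigma|,W).
\]
Note that $|H_h|\leq 4W$ and $\mu\geq 1$ on every input.

\begin{lemma}\label{lem:good}
If no pair $(h,I)$ with first entry $h$ is faulty, then
$\sgn(\sigma)H_h\geq\mu$.
\end{lemma}
\begin{proof}
For a compound block $I$ we have $\sigma_I=\sigma_{I^0}+\sigma_{I^1}$, and so
\begin{equation}\label{eq:unclipped}
|(\partial y_h)_I|\leq\tau_{I^0}+\tau_{I^1}+\tau_I\leq 2\tau_I .
\end{equation}
Thus clipping can change only the entry $*$, and (\ref{eq:boundary}) gives
$H_h=\sigma-y_{h,X}+Y_{h,*}$.
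If $|y_{h,X}|\leq 2W$, then $H_h=\sigma$.
If $y_{h,X}>2W$, then $\sigma>2W-\tau_X>0$ and $H_h\geq 2W-\tau_X\geq W$.
The case $y_{h,X}<-2W$ is symmetric.
\end{proof}

Put $L=\lceil\log_2(10QW)\rceil$.
From now on we use only the indices $1\leq h<2^{L+1}$.
These are available, because
\[
2^{L+1}<40QW=O(d^{11/8}\log^3 n)=o(d^2).
\]
We regard them as the nodes of a complete binary tree.
The index $h$ has \emph{level} $\ell(h)=\lfloor\log_2h\rfloor$ and, if
$h\geq2$, \emph{parent} $h'=\lfloor h/2\rfloor$.
Define vectors indexed by ${\cal J}$ by
\[
\Delta_1=Y_1,\qquad
\Delta_h=Y_h-Y_{h'}-\partial\bigl(\clip(y_h-y_{h'})\bigr)\quad(h\geq2).
\]
The last term does not affect the sum of the entries.
Its purpose is to make almost all individual entries vanish.

\begin{lemma}\label{lem:delta}
The following statements hold on every input.
\begin{enumerate}
\item[(a)] Each $\Delta_{h,J}$ is a fixed function of at most six estimates,
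and $|\Delta_{h,J}|\leq8\tau_J$.
\item[(b)] At most $47Q\mu$ of the numbers $\Delta_{h,J}$ are nonzero.
\item[(c)] The sum $G=\sum_{h,J}2^{-\ell(h)}\Delta_{h,J}$ satisfies
$\sgn(\sigma)G\geq\mu/2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) This is clear for $h=1$, so let $h\geq2$.
For a compound block $I$, the entry $\Delta_{h,I}$ involves the six pairs in
$\{h,h'\}\times\{I,I^0,I^1\}$, and
\[
|\Delta_{h,I}|\leq4\tau_I+2(\tau_{I^0}+\tau_{I^1}+\tau_I)\leq8\tau_I .
\]
The entry $\Delta_{h,*}$ involves the pairs $(h,X)$ and $(h',X)$, and
$|\Delta_{h,*}|\leq4W+2\tau_X\leq8\tau_*$.

(b) Let $h\geq2$, and suppose that no pair involved in $\Delta_{h,J}$ is
faulty.
Then $|y_{h,I}-y_{h',I}|\leq2\tau_I$ for each block $I$ involved, so these
differences are not changed by clipping.
If $J$ is a compound block, then $(\partial y_h)_J$ and
$(\partial y_{h'})_J$ are not changed either, as in (\ref{eq:unclipped}).
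The same holds for $J=*$ if $|\sigma|\leq W$.
In these cases, linearity gives
\[
\Delta_{h,J}=\bigl(\partial y_h-\partial y_{h'}
-\partial(y_h-y_{h'})\bigr)_J=0 .
\]

A faulty pair $(g,I)$ is involved in at most six entries.
Indeed, $h$ must be $g$, $2g$ or $2g+1$, and $J$ must be $I$ or the block of
which $I$ is a half (the symbol $*$ if $I=X$).
The vector $\Delta_1$ has $K\leq Q$ entries.
Hence at most $7Q\leq 7Q\mu$ entries are nonzero if $|\sigma|\leq W$.
If $|\sigma|>W$, we also count all entries $\Delta_{h,*}$.
The total is then at most $7Q+40QW\leq47Q\mu$, since $\mu=W$.

(c) The elementary entries of $\clip(y_h-y_{h'})$ are zero.
By (\ref{eq:boundary}), we thus have $\sum_J\Delta_{h,J}=H_h-H_{h'}$ for
$h\geq2$.
Let $\overline H_j$ be the average of $H_h$ over level $j$.
Level 0 contributes $\overline H_0$ to $G$.
Level $j\geq1$ contributes $\overline H_j-\overline H_{j-1}$, because each
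index of level $j-1$ has two children.
Hence $G=\overline H_L$.

Lemma~\ref{lem:good} applies to all but at most $Q$ of the $2^L$ indices of
level $L$, and the others satisfy $|H_h|\leq4W$. Therefore
\[
\sgn(\sigma)G\geq\mu-\frac{Q(\mu+4W)}{2^L}
\geq\mu-\frac{5QW}{2^L}\geq\mu-\frac12\geq\frac{\mu}{2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $g_{h,J}$ be the number $100Q\,2^{-\ell(h)}\Delta_{h,J}$, rounded toward
zero to an integer, and let $F=\sum_{h,J}g_{h,J}$.
Rounding changes only the nonzero terms, each by less than 1.
By Lemma~\ref{lem:delta}(b) and (c),
\[
\sgn(\sigma)F\geq100Q\cdot\frac{\mu}{2}-47Q\mu>0
\]
on every input.

By Lemma~\ref{lem:delta}(a), $g_{h,J}$ is computed by an integer tree of
depth at most $12d$, and $|g_{h,J}|\leq800Q\,2^{-\ell(h)}\tau_J$.
These bounds add up to $1600QW(L+1)$.
Proposition~\ref{prop:votes} now gives a bag for $\Maj_n$ of depth at most
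$12d$ in which the number of trees is at most
\[
1+3200QW(L+1)=O(K^{5/2}d^{3/4}\log^4n).
\]
Since $K<2n/d$, this is at most $c_0\,n^{5/2}d^{-7/4}\ln^4n$ for an absolute
constant $c_0\geq1$.

Given $T<n$, take $d=\lceil(c_0\,n^{5/2}\ln^4n/T)^{4/7}\rceil$.
Then $d\geq n^{6/7}\geq n^{5/6}$.
If $d<n$, the bag above has at most $T$ trees, and so $D(n,T)\leq12d$.
If $d\geq n$, then $D(n,T)\leq n\leq d$.
The finitely many small values of $n$ are absorbed in the constant.
The last assertion follows by taking $T=\Theta(n^{10/11}\log^{16/11}n)$.
\end{proof}

\begin{remark}
The same bounds hold for the $k$-out-of-$n$ function for every
$1\leq k\leq n$.
It is obtained from $\Maj_{2n-1}$ by fixing $n-k$ variables to 1 and $k-1$
variables to 0.
\end{remark}

\section{Lower bounds for the majority function}
\label{sec:lower}

With $n$ trees, depth 1 suffices for $\Maj_n$.
We show that the depth jumps to a power of $n$ as soon as there are fewer
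trees.
We use a special case of a lemma of Heged\H{u}s \cite{hegedus10}, which was
applied to threshold circuits in \cite{hrubes19}, and include its short
proof.
Congruences modulo large primes were also used to bound the degree of
integer-valued univariate polynomials in \cite{cohen17,gathen97}.

\begin{lemma}[Heged\H{u}s]\label{lem:hegedus}
Let $p\leq w+1$ be a prime.
Let $P$ be a multilinear polynomial with integer coefficients and degree
less than $p$ that vanishes on all inputs of weight $w$.
Then $p$ divides $P(\yvec)$ for every input $\yvec$ of weight $w+p$.
\end{lemma}
\begin{proof}
Choose $2p-1$ of the 1's of $\yvec$, and sum $P$ over all inputs obtained by
changing $p$ of the chosen 1's to 0. The sum is zero.
A monomial that is 0 at $\yvec$ is 0 at all these inputs.
A monomial that is 1 at $\yvec$ and contains $j\leq p-1$ chosen variables is
1 at $\binom{2p-1-j}{p}\equiv1\pmod p$ of them.
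Hence the sum is congruent to $P(\yvec)$.
\end{proof}

Part (b) of the next theorem is a variant of the influence arguments of
\cite{kulikov19,odonnell07}.

\begin{theorem}\label{thm:lower}
For odd $n$ and odd $T<n$,
\[
\mbox{(a)}\quad D(n,T)=\Omega\left(\frac{n}{\sqrt{T\log n}}\right),
\qquad
\mbox{(b)}\quad D(n,T)\geq\min\left(\frac m2,\frac{m^2}{2T^2}\right).
\]
\end{theorem}
\begin{proof}
Let $t_1,\ldots,t_T$ represent $\Maj_n$ with depth $d\geq1$, and put
$f=\sum_it_i-(T-1)/2$.
Then $f$ is a multilinear polynomial with integer coefficients and degree at
most $d$.
It satisfies $f(\xvec)\geq1$ if $|\xvec|\geq m$, and $f(\xvec)\leq0$
otherwise.
Since $T\leq2m-3$, we also have $f\leq m-1$ everywhere.

(a) We may assume that $n$ is large. Let $M=\lfloor Td/m\rfloor$.
On an input of weight $m$, one of the $m$ variables with value 1 is queried
by at most $M$ trees. Flipping it changes $f$ by at most $M$ and makes $f$
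nonpositive.
A symmetric argument applies to the $m$ variables with value 0 in an input
of weight $m-1$.
Writing $V_w$ for the set of values of $f$ on inputs of weight $w$, we obtain
\[
V_m\subseteq\{1,\ldots,M\},\qquad V_{m-1}\subseteq\{1-M,\ldots,0\}.
\]

Let $\pi=\Theta(n/\log n)$ be the number of primes $p$ with
$m/2\leq p\leq m-1$.
It suffices to prove $7Md\geq\pi$, because then $7Td^2\geq m\pi$.
Suppose that $7Md<\pi$. In particular, $M\leq Md<m/7$.

Fix $w\in\{m-1,m\}$.
For each of our primes $p$, apply Lemma~\ref{lem:hegedus} to the multilinear
form of $\prod_{v\in V_w}(f-v)$, which has degree at most $Md<p$.
It shows that every input $\yvec$ of weight $w+p$ has $f(\yvec)=v+ap$ for
some $v\in V_w$ and some integer $a$.
Two values of $f$ differ by at most $T<4p$, so $|a|\leq3$.
Hence the polynomial
\[
R(\xvec)=\prod_{v\in V_w}\ \prod_{a=-3}^{3}
\bigl(f(\xvec)-v-a(|\xvec|-w)\bigr)
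\]
vanishes on all inputs of each of the $\pi$ weights $w+p\leq n$.
Its degree is at most $7Md$.
By symmetrization \cite{minsky69}, the average of $R$ over the inputs of
weight $j$ is a polynomial in $j$ of degree at most $7Md<\pi$.
This polynomial has $\pi$ roots, so it is zero.
Taking $j=n$, we see that $R$ vanishes at the all-ones input ${\bf 1}$.
Thus
\[
f({\bf 1})=v+a(n-w)\quad\mbox{for some $v\in V_w$ and some integer $a$.}
\]

For $w=m-1$ we have $v\leq0<f({\bf 1})$.
Hence $a\geq1$, and $f({\bf 1})\geq m+1-M>M$.
For $w=m$ we then have $v\leq M<f({\bf 1})$.
Hence $a\geq1$ again, and $f({\bf 1})\geq1+(m-1)=m$.
This contradicts $f\leq m-1$.

(b) Assume $d\leq m/2$.
Run one tree on a uniformly random input of weight $m$, and on one of weight
$m-1$.
After $a$ answers 1 and $b$ answers 0, where $a+b<d$, the next answer is 1
with probability
\[
p_1=\frac{m-a}{n-a-b}\qquad\mbox{and}\qquad p_0=\frac{m-1-a}{n-a-b},
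\]
respectively.
The Kullback--Leibler divergence of the first answer distribution from the
second is at most
\[
\frac{(p_1-p_0)^2}{p_0(1-p_0)}=\frac1{(m-1-a)(m-b)}\leq\frac4{m^2}.
\]
By the chain rule and Pinsker's inequality, the two expected values of the
tree differ by at most $\sqrt{2d}/m$.
The two expected values of $f$ differ by at least 1, so $T\sqrt{2d}\geq m$.
\end{proof}

A random restriction turns these bounds into bounds on the number of nodes.

\begin{corollary}\label{cor:size}
Fix $0<\varepsilon<1$. For odd $n$ and odd $T\leq(1-\varepsilon)n$,
\[
\Omega\left(\frac n{\sqrt{T\log n}}+\min\Bigl(n,\frac{n^2}{T^2}\Bigr)\right)
\leq\log S(n,T)\leq O\left(\frac{n^{10/7}\log^{16/7}n}{T^{4/7}}\right).
\]
\end{corollary}
\begin{proof}
The upper bound follows from Theorem~\ref{thm:main}.
For the lower bound, take a bag with $S(n,T)$ nodes and form $m-1$ disjoint
pairs of variables.
Independently for each pair, assign $(0,1)$ with probability $\varepsilon/8$,
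assign $(1,0)$ with probability $\varepsilon/8$, and otherwise leave the pair
free.
The restricted bag represents the majority of the $n'$ free variables.
By Markov's inequality, $n'\geq(1-\varepsilon/2)n>T$ with probability at
least $1/2$.

Let $D'$ be the minimum of $D(n',T)$ over odd $n'$ with
$(1-\varepsilon/2)n\leq n'\leq n$.
With probability at least $1/2$, some root-to-leaf path with at least $D'$
queries is consistent with the restriction.
Any fixed such path meets at least $(D'-1)/2$ pairs, and each of them
contradicts it with probability at least $\varepsilon/8$.
Hence $S(n,T)\,e^{-\varepsilon(D'-1)/16}\geq1/2$, and
Theorem~\ref{thm:lower} gives the claim.
\end{proof}

\section{Reducing the number of trees in a general bag without errors}
\label{sec:general}

The construction of \cite{akutsu23} for $\Maj_n$ has small size but large
depth, and for this reason it does not carry over to general bags.
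We show that the depth for $\Maj_n$ is precisely what governs the general
problem.
The hard bag consists of addressing functions, a standard device for turning
depth bounds into size bounds (see, e.g., \cite{raz99}).

\begin{theorem}\label{thm:general}
Let $n$ and $T<n$ be odd, let $s\geq15$, and put $D=D(n,T)$.
\begin{enumerate}
\item[(a)] Every bag of $n$ trees of size at most $s$ is equivalent to a bag
of $T$ trees of size at most $s^D$.
\item[(b)] There is a bag of $n$ trees of size at most $s$, not depending on
$T$, such that every equivalent bag of $T$ trees has at least $s^{D/5}$
nodes.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Let $t_1,\ldots,t_n$ be the given trees.
In a bag of $T$ trees of depth at most $D$ for $\Maj_n$, replace each query
to $x_i$ by a copy of $t_i$, and continue from each leaf of the copy
according to its label.
By induction on $j$, a subtree of depth at most $j$ becomes a tree of size
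at most $s^j$. Removing repeated queries does not increase the size.

(b) Let $b\geq2$ be the largest integer with $2^{b+2}-1\leq s$.
Take $n$ disjoint groups of variables, each consisting of $b$ address bits
and $2^b$ data bits.
The tree $t_i$ reads the address in group $i$ and outputs the addressed data
bit. Its size is $2^{b+2}-1$.

Consider an equivalent bag of $T$ trees.
Assign independent uniform values to all variables, and then make the $n$
addressed data bits free again.
The restricted bag always represents the majority of these $n$ bits.
Hence some root-to-leaf path is consistent with the restriction and queries
at least $D$ free bits.

Fix a path, and define a random variable $\xi_i$ for each group $i$ as
follows.
If the restriction contradicts the path in group $i$, then $\xi_i=0$.
Otherwise $\xi_i=2^{b-1}$ if the path queries the free bit of the group, and
$\xi_i=1$ if it does not.
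Suppose that the path queries $j$ data bits of the group.
The free bit is one of them with probability $j2^{-b}$, and the values of
the other data bits are uniform and independent of the address. Therefore
\[
{\mathbb E}\,\xi_i\leq2^{-j}+j2^{-b}\cdot2^{-(j-1)}\cdot2^{b-1}
=(1+j)2^{-j}\leq1 .
\]
The $\xi_i$ are independent.
By Markov's inequality applied to $\prod_i\xi_i$, the path is consistent and
queries at least $D$ free bits with probability at most $2^{-(b-1)D}$.
So the bag has at least $2^{(b-1)D}$ leaves.
Finally, $s<2^{b+3}\leq2^{5(b-1)}$.
\end{proof}

Combining this with Theorems~\ref{thm:main} and \ref{thm:lower}(a) gives the
following.

\begin{corollary}
Let $s\geq15$.
Every bag of $n$ trees of size at most $s$ is equivalent to a bag of
$\Ot(n^{10/11})$ trees of size $s^{\Ot(n^{10/11})}$, and to a bag of at most
$n/2$ trees of size $s^{\Ot(n^{6/7})}$.
On the other hand, there is a bag of $n$ trees of size at most $s$ for which
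every equivalent bag with fewer trees has $s^{\Omega(\sqrt{n/\log n})}$
nodes.
\end{corollary}

In particular, there is a bag of $n$ trees with 15 nodes each that is not
equivalent to any smaller bag of polynomial-size trees.
Thus the error allowed in the reduction of \cite{akutsu23} cannot be
dispensed with.

\section{Concluding remarks}

We have shown that a bag of $n$ decision trees of bounded size can be
replaced, with no error, by $n^{1-\Omega(1)}$ trees of size
$2^{n^{1-\Omega(1)}}$.
We have also shown that a stretched-exponential cost is unavoidable in the
worst case, even if only two trees are removed.
The proof of Theorem~\ref{thm:general}(a) does not depend on the type of
query, so the upper bounds also hold for forests that test real-valued
features.
They are asymptotic existence results, with constants far too large for
practical use.

Two quantitative gaps remain.
For $T=\Theta(n)$ with $T<n$, the exponent of $n$ in $D(n,T)$ lies between
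$1/2$ and $6/7$.
The number of trees at which $\Maj_n$ first admits size $2^{o(n)}$ lies
between $n^{1/2}$ and $\Ot(n^{3/4})$.
More accurate estimates in Theorem~\ref{thm:estimate} would improve both
upper bounds.

Finally, every tree of Section~\ref{sec:majority} can make its queries in
just two rounds, since only the samples $B_r$ are chosen adaptively.
We leave open whether one round is enough, that is, whether $\Maj_n$ is a
majority of fewer than $n$ functions that each depend on $o(n)$ variables.

\end{document}
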